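\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\aux}{\mathrm{aux}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\law}{law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Annealed underdamped Langevin dynamics via a scalar cutoff}
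\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagler, Falk and Habring bounded the backward Kullback--Leibler error of annealed underdamped Langevin dynamics in terms of the action of the annealing path. Their setting is that of smooth convex potentials, high friction, and a schedule whose speed vanishes quadratically at the final time. We give a short proof of their bounds. In place of a feedback control with diverging gains, we multiply the solution of a damped oscillator equation by a cubic cutoff. The potential then drops out of the drift in Girsanov's theorem, and one computation covers the convex and the strongly convex case. The friction need only be measurable in time. The same energy estimate also yields their error bound for the exponential Euler scheme, assuming strong convexity, regularity of the path and moment conditions. With accurate scores this gives the iteration complexity $\tilde{\Oc}(\eps^{-2})$ in total variation.
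\end{abstract}

\section{Introduction}
We study a method for sampling from a density proportional to $\e^{-\Psi_0}$ on $\R^d$. One is given potentials $(\Psi_\tau)_{\tau\in[0,1]}$ and a schedule $\tau(t)$ decreasing from $\tau(0)=1$ to $\tau(T)=0$, and runs
\begin{equation}\label{eq:anuld}
\begin{cases}
\dd X_t=V_t\,\dd t\\
\dd V_t=\{-\gamma_{\tau(t)}V_t-\nabla\Psi_{\tau(t)}(X_t)\}\,\dd t+\sqrt{2\gamma_{\tau(t)}}\,\dd W_t.
\end{cases}\tag{ANULD}
\end{equation}
The law of $Z_t=(X_t,V_t)$ lags behind the moving equilibrium $\pi(\tau(t))$, where
\[
\pi(\tau)=\pi_x(\tau)\otimes\mathcal N(0,I_d),\qquad \pi_x(\tau)\propto\e^{-\Psi_\tau}.
\]
\citet{NFH} bounded the final lag in terms of the \emph{action} $\Ac(\pi)=\int_0^1|\pi'|(\tau)^2\,\dd\tau$, where $|\pi'|$ is the metric derivative in the Wasserstein-2 distance. The purpose of this article is to simplify their proof.

\paragraph{Feedback versus cutoff}
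There is a reference process $\hat Z$ whose law at each time $t$ is exactly $\pi(\tau(t))$. It differs from~\eqref{eq:anuld} by a drift in the position, where there is no noise, so Girsanov's theorem cannot compare the two. One therefore needs an auxiliary process that starts at $Z_0$, ends at $\hat Z_T$, and is steered through the velocity alone.

\citet{NFH} prescribe the steering force, as a feedback whose gains diverge at time $T$, and then analyze the resulting trajectory. We prescribe the trajectory and read off the force. We set
\[
X^\aux_t=\hat X_t+\theta(t)Y_t,
\]
where $\theta$ is a scalar cutoff with a double zero at $T$, and $Y$ solves a forced version of the equation for the difference of two synchronously coupled solutions. Every term of the steering force then carries a derivative of $\theta$, and none involves the potential explicitly.

\paragraph{Contributions}
We reprove the two main results of \citet{NFH}. Let $m_\infty$ and $L_\infty$ be the uniform convexity and smoothness constants, let $\gamma_*$ and $\gamma_\infty$ be the infimum and supremum of the friction, and put $\omega=m_\infty/(3\gamma_\infty)$.

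\begin{theorem}[continuous time, informal, see Theorem~\ref{thm:cont}]
Let $\Psi_\tau$ be convex and $L_\tau$-smooth, with $L_\tau$ nonincreasing, and let $\gamma_\tau\ge2\sqrt{L_\tau}$. Suppose that $|\dot\tau(t)|\lesssim(T-t)^2/T^3$. Then, with $S=\min\{T,1/\omega\}$,
\[
\KL(\pi(0)|Z_T)\lesssim\Big(\frac{\gamma_\infty}{S}+\frac1{\gamma_*S^3}\Big)\Big(\e^{-2\omega T}\Wc^2+\frac{S^3}{T^3}\Ac(\pi)\Big),
\]
where $\Wc$ is the weighted Wasserstein distance~\eqref{eq:W} between $\law(Z_0)$ and $\pi(1)$.
\end{theorem}

The case $S=T$ is their rate $T^{-1}$ for convex potentials. The case $S=1/\omega$ is their rate $T^{-3}$ for strongly convex potentials.

\begin{theorem}[discrete time, informal, see Theorem~\ref{thm:disc} and Corollary~\ref{cor:compl}]
Suppose in addition that $m_\infty>0$, that the gradients and minimizers of $\Psi_\tau$ vary regularly in $\tau$, and that the minimizers and the initial law satisfy the bounds of Assumption~\ref{ass:disc}. With friction $2\sqrt{L_\tau}$ frozen on each step and a sufficiently accurate score, the exponential Euler scheme reaches total variation error $\eps$ in $\tilde{\Oc}(\eps^{-2})$ steps. The leading term is
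\[
\tilde{\Oc}\big(\Ac(\pi)^{1/2}L_\infty^2d^{1/2}m_\infty^{-3/2}\eps^{-2}\big).
\]
\end{theorem}

Our full iteration count displays some factors in the lower-order terms that are absent from theirs. Remarks~\ref{rem:cont} and~\ref{rem:disc} compare the statements in detail.

\paragraph{Organization of the Article}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:ass} fixes the setting. Sections~\ref{sec:cont} and~\ref{sec:disc} contain the construction and the precise results, and Section~\ref{sec:concl} discusses their scope. The estimates are proved in Appendix~\ref{app:main}. Appendices~\ref{app:girs} and~\ref{app:ref} supply two standard tools.

\section{Related Work}\label{sec:related}
\paragraph{Non-annealed underdamped Langevin}
Synchronous coupling in coordinates of the form $(x,x+gv)$ is the standard route to contraction at high friction \citep{Cheng,DRD}. We let $g$ depend on time and solve $\dot g=\gamma g-2$. Up to a factor of two, this is the weight used by \citet{AC} for inertial gradient dynamics with variable damping. The Girsanov analysis of the exponential Euler scheme follows \citet{Zhang} and \citet{NFH}. In that part only our proof of the moment bounds differs.

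\paragraph{Time-inhomogeneous sampling}
For overdamped annealing, the comparison with an exact reference process and the resulting action bound are due to \citet{GTC}; see also \citet{CAD}, and \citet{HZ} for the forward divergence. The underdamped reference process used below is that of \citet{NFH}.

\paragraph{Shifted Girsanov}
Forcing two diffusions to meet and paying for it by a change of measure goes back to \citet{ATW}. For kinetic equations, \citet{GW} prescribe the difference of the two paths as a deterministic polynomial in time, and our cutoff is one of their cubics. \citet{BCS} use prescribed differences for splitting schemes. With a deterministic difference the control has to cancel the difference of the forces, and the resulting bounds do not vanish as $T\to\infty$. \citet{ACZ} obtained decaying bounds by the feedback construction which \citet{NFH} adapt. For a fixed non-convex potential, \citet{HN} apply this feedback only on a terminal window, and we use such a window too. Multiplying a linearized flow by a cutoff is a classical device in Bismut-type derivative formulas \citep{EL,Thal}.

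\paragraph{Putting the present article into context}
Our construction is a second-order, finite-difference form of that last device, with a forcing term for the moving target. It removes four parts of the proof of \citet{NFH}: the eigenvalue bound for the feedback system, imported from \citet{ACZ}; the estimates at the jumps of the friction; the separate singular double integrals for the convex and strongly convex cases; and the second Lyapunov computation for the moments. What remains is one energy lemma and a Hardy-type inequality. We use no result of either paper.

\section{Notation and Assumptions}\label{sec:ass}
\paragraph{Notation}
For a random vector $Y$ we write $\norm Y=(\E|Y|^2)^{1/2}$. Inside $\KL$, a random variable stands for its law. We abbreviate $\gamma(t)=\gamma_{\tau(t)}$, $L(t)=L_{\tau(t)}$ and $m(t)=m_{\tau(t)}$, and often omit the argument $t$. Differential inequalities hold almost everywhere. Constants in $\lesssim$ depend only on $\alpha$ below and, in discrete time, on $C_0$ from Assumption~\ref{ass:disc}. The symbol $\tilde{\Oc}$ also hides logarithms.

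\begin{assumption}[Potential]\label{ass:pot}
The map $(\tau,x)\mapsto\Psi_\tau(x)$ is measurable and $C^2$ in $x$, with $0\preceq m_\tau I\preceq\nabla^2\Psi_\tau\preceq L_\tau I$. Here $m_\tau$ is nondecreasing and $L_\tau$ is nonincreasing in $\tau$. We put $m_\infty=\inf m_\tau$ and $L_\infty=\sup L_\tau<\infty$. The curve $\pi$ is absolutely continuous in the Wasserstein-2 distance, and $\Ac(\pi)<\infty$.
\end{assumption}

\begin{assumption}[Annealing schedule]\label{ass:sched}
We have $\tau(t)=\chi(t/T)$, where $\chi$ is absolutely continuous and strictly decreasing, $\chi(0)=1$, $\chi(1)=0$, and $|\dot\chi(s)|\le\alpha(1-s)^2$.
\end{assumption}

\begin{assumption}[High friction]\label{ass:fric}
The friction is measurable and bounded, and $\gamma_\tau\ge2\sqrt{L_\tau}$. We put $\gamma_*=\inf\gamma_\tau$, $\gamma_\infty=\sup\gamma_\tau$ and $\omega=m_\infty/(3\gamma_\infty)$.
\end{assumption}

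Assumption~\ref{ass:fric} is the high friction regime in which \citet{NFH} work, without their conditions that the friction be piecewise constant and vary slowly. The initial value $Z_0$ is square integrable, and we measure its error by
\begin{equation}\label{eq:W}
\Wc^2=\min\big\{\norm{X_0-\hat X_0}^2+\gamma_*^{-2}\norm{V_0-\hat V_0}^2\big\},
\end{equation}
the minimum being over couplings of $Z_0$ with $\hat Z_0\sim\pi(1)$.

\section{Continuous Time Analysis}\label{sec:cont}
\subsection{Warmup: A fixed quadratic potential}
If the Hessian is a constant matrix $H$, the position difference of two synchronously coupled solutions satisfies $\ddot Y+\gamma\dot Y+HY=0$. The force needed to turn this difference into $\theta Y$ is
\[
\Big(\frac{\dd^2}{\dd t^2}+\gamma\frac{\dd}{\dd t}+H\Big)(\theta Y)=2\dot\theta\dot Y+(\ddot\theta+\gamma\dot\theta)Y.
\]
The Hessian has cancelled, so a slow cutoff is cheap as long as $Y$ and $\dot Y$ stay bounded. In general we keep this cancellation by letting $H$ be the average Hessian between the reference and the auxiliary process.

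\subsection{Underdamped annealed Langevin}
\subsubsection{Setup and auxiliary process}
Let $b(t,x)$ be the velocity field of the curve $t\mapsto\pi_x(\tau(t))$. By Lemma~\ref{lem:ref} there is a process with $\hat Z_t\sim\pi(\tau(t))$ for all $t$ that solves
\begin{equation}\label{eq:ref}
\begin{cases}
\dd\hat X_t=(\hat V_t+b_t)\,\dd t\\
\dd\hat V_t=\{-\gamma\hat V_t-\nabla\Psi_{\tau(t)}(\hat X_t)\}\,\dd t+\sqrt{2\gamma}\,\dd W_t,
\end{cases}\tag{REF}
\end{equation}
where $b_t=b(t,\hat X_t)$ satisfies $\norm{b_t}\le|\pi'|(\tau(t))\,|\dot\tau(t)|$. Since $|\dot\tau(t)|\le\alpha(T-t)^2/T^3$,
\begin{equation}\label{eq:J}
J:=\int_0^T\frac{\norm{b_t}^2}{(T-t)^2}\,\dd t\le\frac{\alpha}{T^3}\int_0^T|\pi'|(\tau(t))^2|\dot\tau(t)|\,\dd t=\frac{\alpha\Ac(\pi)}{T^3}.
\end{equation}
After adding independent randomness at time zero, we may assume that $(Z_0,\hat Z_0)$ attains~\eqref{eq:W}.

Let $S=\min\{T,1/\omega\}$, with $1/0=\infty$, and define
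\[
\theta=3\rho^2-2\rho^3,\qquad \rho(t)=\min\Big\{1,\frac{T-t}{S}\Big\}.
\]
Then $\dot\theta$ is Lipschitz, $\theta=1$ and $\dot\theta=0$ on $[0,T-S]$, and on $[0,T)$
\begin{equation}\label{eq:theta}
\rho^2\le\theta\le3\rho^2,\qquad|\dot\theta|\le\frac{3}{2S},\qquad|\ddot\theta|\le\frac6{S^2},\qquad\frac{|\dot\theta|}{\theta}\le\frac2{T-t}.
\end{equation}
Starting from $(Y_0,U_0)=Z_0-\hat Z_0$, solve pathwise
\begin{equation}\label{eq:ode}
\dot Y=U-\frac{b_t}{\theta},\qquad
\dot U=-\gamma U-\frac{\nabla\Psi_{\tau(t)}(\hat X+\theta Y)-\nabla\Psi_{\tau(t)}(\hat X)}{\theta}.
\end{equation}
The right-hand side is uniformly Lipschitz in $(Y,U)$ and $\norm{b_t}/\theta$ is locally integrable on $[0,T)$. Hence there is a unique adapted solution on $[0,T)$. The last fraction equals $H_tY_t$, where
\[
H_t=\int_0^1\nabla^2\Psi_{\tau(t)}(\hat X_t+\lambda\theta Y_t)\,\dd\lambda,\qquad m(t)I\preceq H_t\preceq L(t)I.
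\]
The auxiliary process is
\begin{equation}\label{eq:aux}
X^\aux=\hat X+\theta Y,\qquad V^\aux=\hat V+\theta U+\dot\theta Y.\tag{AUX}
\end{equation}

\begin{lemma}[Steering force]\label{lem:aux}
On $[0,T)$, the process $Z^\aux$ starts at $Z_0$ and solves~\eqref{eq:anuld} with the additional velocity drift
\begin{equation}\label{eq:zeta}
\zeta=2\dot\theta U+(\ddot\theta+\gamma\dot\theta)Y-\frac{\dot\theta}{\theta}\,b_t.
\end{equation}
\end{lemma}
\begin{proof}
The initial value is $Z_0$ because $\theta(0)=1$ and $\dot\theta(0)=0$. By~\eqref{eq:ode}, we have $\dot X^\aux=\hat V+b_t+\dot\theta Y+\theta U-b_t=V^\aux$ and
\[
\frac{\dd}{\dd t}(\theta U+\dot\theta Y)=-\gamma(\theta U+\dot\theta Y)-\big\{\nabla\Psi_{\tau(t)}(X^\aux)-\nabla\Psi_{\tau(t)}(\hat X)\big\}+\zeta.
\]
Add this to the second line of~\eqref{eq:ref}.
\end{proof}

\subsubsection{Convergence analysis}
It remains to bound $Y$ and $U$. Set $\gamma(t)=\gamma_\infty$ for $t>T$ and define
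\[
g(t)=2\int_t^\infty\e^{-\int_t^s\gamma(u)\dd u}\,\dd s.
\]
Since $L(t)$ is nondecreasing, Assumption~\ref{ass:fric} gives
\begin{equation}\label{eq:g}
\dot g=\gamma g-2,\qquad\frac2{\gamma_\infty}\le g(t)\le\frac{2}{\inf_{s\ge t}\gamma(s)}\le\frac1{\sqrt{L(t)}}.
\end{equation}
We use the next lemma with $\sigma=0$ for~\eqref{eq:ode}, and with $\sigma=1$ for the moments of~\eqref{eq:anuld}. It is proved in Appendix~\ref{app:cont}, together with the theorem that follows.

\begin{lemma}[Energy estimate]\label{lem:energy}
Let Assumptions~\ref{ass:pot}--\ref{ass:fric} hold and let $\sigma\in\{0,1\}$. Suppose that $(Y,U)$ has a square integrable initial value and solves on $[0,T)$
\[
\dd Y=(U+f)\,\dd t,\qquad\dd U=-(\gamma U+HY)\,\dd t+\sigma\sqrt{2\gamma}\,\dd W.
\]
Here $f$ and $H$ are progressively measurable, $\norm{f_t}$ is locally integrable, and $H_t$ is symmetric with $m(t)I\preceq H_t\preceq L(t)I$. Then $n=\norm Y^2+\norm{Y+gU}^2$ satisfies
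\begin{align}
\dot n&\le-\frac{gm}3\,n+2\sqrt2\,\norm f\sqrt n+2\sigma\gamma g^2d,\label{eq:en1}\\
\frac{\dd}{\dd t}\norm U^2&\le\gamma\Big(-\norm U^2+\frac L4\,n+2\sigma d\Big).\label{eq:en2}
\end{align}
\end{lemma}

\begin{theorem}[Convergence in backward KL]\label{thm:cont}
There is an absolute constant $C$ such that, under Assumptions~\ref{ass:pot}--\ref{ass:fric}, for every $T>0$ and with $S=\min\{T,1/\omega\}$,
\begin{equation}\label{eq:main}
\KL(\pi(0)|Z_T)\le C\Big(\frac{\gamma_\infty}{S}+\frac1{\gamma_*S^3}\Big)\Big(\e^{-2\omega T}\Wc^2+\frac{\alpha S^3}{T^3}\Ac(\pi)\Big).
\end{equation}
In particular, for any $m_\infty\ge0$,
\begin{equation}\label{eq:convex}
\KL(\pi(0)|Z_T)\lesssim\Big(\frac{\gamma_\infty}{T}+\frac1{\gamma_*T^3}\Big)\big(\Wc^2+\Ac(\pi)\big),
\end{equation}
and for $m_\infty>0$,
\begin{equation}\label{eq:strong}
\KL(\pi(0)|Z_T)\lesssim\Big(\gamma_\infty+\frac{\omega^2}{\gamma_*}\Big)\Big(\frac{\Ac(\pi)}{\omega^2T^3}+\frac{\omega\,\e^{-2\omega T}}{(1-\e^{-\omega T})^3}\Wc^2\Big).
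\end{equation}
\end{theorem}

\begin{remark}\label{rem:cont}
The bounds~\eqref{eq:convex} and~\eqref{eq:strong} imply Lemmas~4.2 and~4.3 of \citet{NFH}, which are the precise form of their Theorem~1.1. Their proofs absorb $\gamma_*^{-1}$ into the constant, and $\Wc$ is at most $1\vee\gamma_*^{-1}$ times the usual Wasserstein distance. If $V_0$ is standard Gaussian and independent of $X_0$, then $\Wc$ is the Wasserstein distance between $\law(X_0)$ and $\pi_x(1)$.
\end{remark}

\section{Discrete Time Analysis}\label{sec:disc}
Fix a grid $0=t_0<\dots<t_N=T$ with steps $h_k=t_{k+1}-t_k$, and write $L^{(k)}=L(t_{k+1})$ and $m^{(k)}=m(t_{k+1})$. In this section the friction is
\begin{equation}\label{eq:fricdisc}
\gamma(t)=2\sqrt{L^{(k)}}\quad\text{for }t\in(t_k,t_{k+1}],\qquad\gamma(0)=2\sqrt{L^{(0)}}.
\end{equation}
It satisfies Assumption~\ref{ass:fric}, with $\gamma_*=2\sqrt{L^{(0)}}$ and $\gamma_\infty=2\sqrt{L_\infty}$. Given a measurable approximation $\mathsf s(\tau,x)$ of $-\nabla\Psi_\tau(x)$, the exponential Euler scheme $\mathbb Z=(\mathbb X,\mathbb V)$ starts at $Z_0$ and solves on $(t_k,t_{k+1}]$
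\begin{equation}\label{eq:EE}
\dd\mathbb X_t=\mathbb V_t\,\dd t,\qquad
\dd\mathbb V_t=\{-\gamma\mathbb V_t+\mathsf s(\tau(t_k),\mathbb X_{t_k})\}\,\dd t+\sqrt{2\gamma}\,\dd W_t.\tag{EE}
\end{equation}

\begin{assumption}[Regularity, score and moments]\label{ass:disc}
We have $m_\infty>0$ and, with $x^*_\tau$ the minimizer of $\Psi_\tau$:
\begin{enumerate}
\item The map $\tau\mapsto\nabla\Psi_\tau(x)$ is absolutely continuous, $|\partial_\tau\nabla\Psi_\tau(x)|\le\beta_\tau(1+|x|)$, and $\beta_\infty=\sup\beta_\tau<\infty$. We write $\beta^{(k)}$ for the supremum of $\beta_{\tau(t)}$ over $[t_k,t_{k+1}]$.
\item The map $\tau\mapsto x_\tau^*$ is $\xi$-Lipschitz.
\item $\sum_kh_k\norm{\mathsf s(\tau(t_k),X_{t_k})+\nabla\Psi_{\tau(t_k)}(X_{t_k})}^2\le\eps_\score^2$.
\item $|x_\tau^*|^2\le C_0d/m_\tau$ for all $\tau$, and $\norm{X_0-x_1^*}^2+\norm{V_0}^2/L_1\le C_0d/m_1$.
\end{enumerate}
\end{assumption}

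Item 4 collects the centring and initialization conditions that enter the proof of \citet{NFH} through their Appendix~D. The next theorem is their Lemma~5.1, where the bound $\beta^{(k)}$ for the $k$-th step is written $\beta_{\tau(t_{k+1})}$. Both results below are proved in Appendix~\ref{app:disc}.

\begin{theorem}[Discretization error]\label{thm:disc}
Let Assumptions~\ref{ass:pot}, \ref{ass:sched} and~\ref{ass:disc} hold, with the friction~\eqref{eq:fricdisc}. If $T\ge\xi\sqrt{L_\infty/(dm_\infty)}$, then
\[
\KL(Z_T|\mathbb Z_T)\lesssim\sum_{k=0}^{N-1}\frac{h_k^3}{\sqrt{L^{(k)}}}\bigg\{\frac{(\beta^{(k)})^2}{T^2}\Big(1+\frac d{m^{(k)}}\Big)+\frac{(L^{(k)})^3d}{m^{(k)}}\bigg\}+\frac{\eps_\score^2}{\gamma_*}.
\]
\end{theorem}

\begin{coroll}[Complexity]\label{cor:compl}
Under the same assumptions, let $\eps\in(0,1]$ and let $\Lambda$ be an upper bound for $\gamma_\infty/\gamma_*$, for instance $\sqrt{L_\infty/L_1}$. Put
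\[
\bar\Ac=\Ac(\pi)\vee\frac{\eps^2}{m_\infty},\qquad\bar\beta=\beta_\infty\sqrt{\Lambda(1+m_\infty/d)}.
\]
There are a horizon $T$ and a uniform grid with
\[
N=\tilde{\Oc}\bigg(\frac{\bar\Ac^{1/6}\bar\beta d^{1/2}}{\eps^{4/3}m_\infty^{5/6}}
\vee\frac{\bar\Ac^{1/2}L_\infty^2d^{1/2}}{m_\infty^{3/2}\eps^2}
\vee\frac{\bar\beta\xi^{1/2}d^{1/4}}{m_\infty^{3/4}\eps}
\vee\frac{L_\infty^2\xi^{3/2}}{d^{1/4}m_\infty^{5/4}\eps}\bigg)
\]
steps such that $\norm{\law(\mathbb Z_T)-\pi(0)}_{\mathrm{TV}}\lesssim\eps$ whenever $\eps_\score^2\lesssim\gamma_*\eps^2$.
\end{coroll}

\begin{remark}\label{rem:disc}
Corollary~5.1 of \citet{NFH} states this count, without a derivation, with $\Ac(\pi)$ and $\beta_\infty$ in place of $\bar\Ac$ and $\bar\beta$. We have $\bar\Ac=\Ac(\pi)$ once $\eps^2\le m_\infty\Ac(\pi)$. Some such restriction is necessary: for a constant path their count can be made arbitrarily small, whatever the initial law. Under this restriction we recover their count in each of two cases.
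\begin{enumerate}
\item The quantities $\Lambda$ and $1+m_\infty/d$ are treated as constants. The admissible choice $L_\tau\equiv L_\infty$ gives $\Lambda=1$. Their Assumption~3.3, which bounds the rate of change of $\log\gamma$ by $\nu$, allows $\Lambda=\e^\nu$.
\item We have $\eps^2\le L_\infty^6\Ac(\pi)/(m_\infty^2\bar\beta^3)$. The proof shows that the terms containing $\bar\beta$ can then be dropped.
\end{enumerate}
Outside these cases we claim only the count displayed in Corollary~\ref{cor:compl}.
\end{remark}

\section{Conclusion, limitations and future work}\label{sec:concl}
For convex potentials at high friction, the backward KL bounds for~\eqref{eq:anuld} follow from the product rule and the stability of the uncontrolled dynamics. The condition on the schedule also gets a simple explanation: the speed $|\dot\tau|$ vanishes at $T$ at least as fast as the cutoff does.

\paragraph{Limitations}
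Convexity and high friction are both used in Lemma~\ref{lem:energy}, and we prove nothing without them. As in \citet{NFH}, the final guarantee for the scheme is in total variation.

\paragraph{Future work}
The identity~\eqref{eq:zeta} needs only a Lipschitz gradient. It would be interesting to combine it with a stability estimate for non-convex potentials.

\paragraph{AI use}
This article, including its proofs, was written by Claude.

\appendix
\section{Proofs of the main results}\label{app:main}
\subsection{Continuous Time}\label{app:cont}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
As $H$ and $\gamma$ are bounded, $\sup_{s\le t}|(Y_s,U_s)|$ is square integrable for $t<T$. We may therefore take expectations in It\^o's formula. Put $P=Y+gU$ and $q=\inner Y{HY}$. Because $\dot g=\gamma g-2$,
\[
\dd P=(f-U-gHY)\,\dd t+\sigma g\sqrt{2\gamma}\,\dd W.
\]
The drift of $|Y|^2+|P|^2$ is thus
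\[
-2g\big(|U|^2+q+g\inner U{HY}\big)+2\inner{Y+P}f+2\sigma\gamma g^2d.
\]
By~\eqref{eq:g} we have $g^2|HY|^2\le g^2Lq\le q$, so the first term is at most $-g(|U|^2+q)$. Since $mg^2\le1$, we also have
\[
m(|Y|^2+|P|^2)\le3m|Y|^2+2mg^2|U|^2\le3(q+|U|^2).
\]
Together with $\norm{Y+P}\le\sqrt{2n}$, this proves~\eqref{eq:en1}. The drift of $|U|^2$ is
\[
-2\gamma|U|^2-2\inner U{HY}+2\sigma\gamma d\le-\gamma|U|^2+\frac{L^2}\gamma|Y|^2+2\sigma\gamma d,
\]
and $L^2/\gamma\le\gamma L/4$. This proves~\eqref{eq:en2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Define $r$ on $[0,T)$ by
\[
\dot r=-\omega r+\sqrt2\,\norm{b_t}/\theta,\qquad r(0)=3\Wc.
\]

\emph{Step 1: $\norm{Y_t}\le r(t)$ and $\norm{U_t}\le\gamma(t)r(t)$.}
Apply Lemma~\ref{lem:energy} to~\eqref{eq:ode}, with $\sigma=0$ and $f=-b_t/\theta$. By~\eqref{eq:g}, we have $gm/3\ge2\omega$ and
\[
n(0)\le3\norm{Y_0}^2+8\gamma_*^{-2}\norm{U_0}^2\le r(0)^2.
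\]
By~\eqref{eq:en1}, $\sqrt n-r$ is nonincreasing wherever it is positive. Hence $\norm Y\le\sqrt n\le r$.

Now fix $s<T$ and put $K=\gamma(s)^2$ and $y=\norm U^2-Kr^2$, so that $y(0)\le0$. On $[0,s]$ we have $L\le K/4$ and $\omega\le L/(3\gamma)\le\gamma/12$. There~\eqref{eq:en2} gives
\[
\dot y\le-\gamma\norm U^2+\Big(\frac\gamma{16}+2\omega\Big)Kr^2\le-\gamma y,
\]
and so $y(s)\le0$.

\emph{Step 2: the size of $r$ on the window $[T-S,T)$.}
Let $B=\e^{-2\omega T}\Wc^2+S^3J$. In Steps 2 and 3 all implied constants are absolute. We claim that $r(T-S)^2\lesssim B$. If $S=T$, this holds because $\omega T\le1$. Otherwise $S=1/\omega$, and since $\theta=1$ before $T-S$, the Cauchy--Schwarz inequality gives
\begin{align*}
r(T-S)&\lesssim\e^{-\omega T}\Wc+\int_0^{T-S}\e^{-\omega(T-t)}\norm{b_t}\,\dd t\\
&\le\e^{-\omega T}\Wc+\Big(J\int_0^\infty x^2\e^{-2x/S}\,\dd x\Big)^{1/2}\lesssim\sqrt B.
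\end{align*}
On the window, $\theta\ge(T-t)^2/S^2$. As in the proof of Hardy's inequality,
\[
\frac{\dd}{\dd t}\big[(T-t)r^2\big]\le-r^2+2\sqrt2\,r\,\frac{S^2\norm{b_t}}{T-t}\le-\frac{r^2}2+4S^4\frac{\norm{b_t}^2}{(T-t)^2}.
\]
Integrating, we obtain for all $t\in[T-S,T)$
\begin{equation}\label{eq:hardy}
(T-t)r(t)^2+\frac12\int_{T-S}^tr(s)^2\,\dd s\le Sr(T-S)^2+4S^4J\lesssim SB.
\end{equation}

\emph{Step 3: the cost of steering.}
Both $\theta$ and $\dot\theta$ are $\Oc(T-t)$. By~\eqref{eq:aux}, Step~1 and~\eqref{eq:hardy}, it follows that $\norm{Z^\aux_t-\hat Z_t}=\Oc((T-t)r(t))\to0$ as $t\uparrow T$. Thus $\law(Z^\aux_t)\to\pi(0)$ weakly, while $\law(Z_t)\to\law(Z_T)$ by continuity of paths.

The drift $\zeta$ in~\eqref{eq:zeta} vanishes before $T-S$. On the window, \eqref{eq:theta} and Step~1 give
\[
\norm{\zeta_t}\lesssim\Big(\frac{\gamma(t)}S+\frac1{S^2}\Big)r(t)+\frac{\norm{b_t}}{T-t}.
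\]
By joint lower semicontinuity of $\KL$, Lemmas~\ref{lem:aux} and~\ref{lem:girs}, and~\eqref{eq:hardy},
\begin{align*}
\KL(\pi(0)|Z_T)\le\int_0^T\frac{\norm{\zeta_t}^2}{4\gamma(t)}\,\dd t
&\lesssim\Big(\frac{\gamma_\infty}{S^2}+\frac1{\gamma_*S^4}\Big)SB+\frac J{\gamma_*}\\
&\lesssim\Big(\frac{\gamma_\infty}{S}+\frac1{\gamma_*S^3}\Big)B.
\end{align*}
Inserting~\eqref{eq:J} proves~\eqref{eq:main}.

For~\eqref{eq:convex}, take $m_\tau\equiv0$, which is always admissible. For~\eqref{eq:strong}, note that $\omega S\le1$, so the first bracket in~\eqref{eq:main} is at most $(\gamma_\infty+\omega^2/\gamma_*)/(\omega^2S^3)$. Then use $\omega S\ge1-\e^{-\omega T}$.
\end{proof}

\subsection{Discretization}\label{app:disc}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
We first show that
\begin{equation}\label{eq:mom}
\norm{X_t}^2\lesssim\frac d{m(t)},\qquad\norm{V_t}^2\lesssim\frac{L(t)d}{m(t)}.
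\end{equation}
Apply Lemma~\ref{lem:energy} with $\sigma=1$, $Y_t=X_t-x^*_{\tau(t)}$, $U=V$ and $f=-\frac{\dd}{\dd t}x^*_{\tau(t)}$, where $H_t$ is the average Hessian between $x^*_{\tau(t)}$ and $X_t$. The friction~\eqref{eq:fricdisc} is nondecreasing, so~\eqref{eq:g} gives $\gamma g\le2$ and $g\ge L_\infty^{-1/2}$. The condition on $T$ then yields $|f|\le\alpha\xi/T\le\alpha g\sqrt{dm}$. By~\eqref{eq:en1} and Young's inequality,
\[
\dot n\le g\Big(-\frac{mn}3+2\sqrt2\,\alpha\sqrt{dmn}+4d\Big)\le\frac{gm}6\Big((72\alpha^2+24)\frac dm-n\Big).
\]
Since $d/m(t)$ is nondecreasing and $n(0)\le3C_0d/m_1$, we get $n\lesssim d/m$. Now~\eqref{eq:en2} gives
\[
\frac{\dd}{\dd t}\norm V^2\le\gamma\Big(C'\frac{Ld}m-\norm V^2\Big)
\]
with $C'\lesssim1$. The function $Ld/m$ is nondecreasing too, and $\norm{V_0}^2\le C_0L_1d/m_1$. Together with the bound on $|x^*_\tau|$, this proves~\eqref{eq:mom}.

The process $Z$ solves~\eqref{eq:EE} with the additional drift $\zeta_t=-\nabla\Psi_{\tau(t)}(X_t)-\mathsf s(\tau(t_k),X_{t_k})$ on $(t_k,t_{k+1}]$. Changing first the position, then the parameter $\tau$, and then the score, we find
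\[
\norm{\zeta_t}\le L^{(k)}\int_{t_k}^t\norm{V_s}\,\dd s+\frac{\alpha\beta^{(k)}h_k}T\big(1+\norm{X_{t_k}}\big)+\norm{\mathsf s(\tau(t_k),X_{t_k})+\nabla\Psi_{\tau(t_k)}(X_{t_k})}.
\]
Insert~\eqref{eq:mom} and apply Lemma~\ref{lem:girs}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compl}]
In this proof $m=m_\infty$ and $L=L_\infty$, so that $\omega=m/(6\sqrt L)$. Choose
\[
T=6T_1\log(\e\sqrt d/\eps)\vee T_2,\qquad T_1=\frac{L^{1/2}\bar\Ac^{1/3}}{(m\eps)^{2/3}},\qquad T_2=\xi\sqrt{\frac L{dm}}.
\]
Since $m\bar\Ac\ge\eps^2$, we have $\omega T\ge\log(\e\sqrt d/\eps)\ge1$. Integration by parts gives
\[
m_1\int|x-x_1^*|^2\,\dd\pi_x(1)\le\int\inner{x-x_1^*}{\nabla\Psi_1(x)}\,\dd\pi_x(1)=d.
\]
With Assumption~\ref{ass:disc} and $\gamma_*^2\ge4L_1$, this yields $\Wc^2\lesssim d/m$. As $\omega\le\gamma_*$, the bound~\eqref{eq:strong} becomes
\[
\KL(\pi(0)|Z_T)\lesssim\frac{L^{3/2}\Ac(\pi)}{m^2T^3}+m\,\e^{-2\omega T}\Wc^2\lesssim\eps^2.
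\]
Theorem~\ref{thm:disc} with $h_k=T/N$ gives
\[
\KL(Z_T|\mathbb Z_T)\lesssim\frac d{mN^2}\big(\bar\beta^2TL^{-1/2}+T^3L^{5/2}\big)+\eps^2,
\]
which is $\lesssim\eps^2$ for
\begin{equation}\label{eq:N}
N=\Big\lceil\eps^{-1}\sqrt{d/m}\,\big(\bar\beta T^{1/2}L^{-1/4}\vee T^{3/2}L^{5/4}\big)\Big\rceil.
\end{equation}
Pinsker's inequality and the triangle inequality give the total variation bound. Substituting $T_1$ and $T_2$ in~\eqref{eq:N} produces the four terms. In the second case of Remark~\ref{rem:disc} we have $T\ge T_1\ge\bar\beta L^{-3/2}$, so the maximum in~\eqref{eq:N} is attained by its second entry.
\end{proof}

\section{Girsanov's theorem}\label{app:girs}
\begin{lemma}\label{lem:girs}
Let $Z$ solve either~\eqref{eq:anuld} or~\eqref{eq:EE} on $[0,t]$. Let $Z'$ have the same initial law and solve the same equation with an additional progressively measurable velocity drift $\zeta$. Then
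\[
\KL(Z'_t|Z_t)\le\int_0^t\frac{\norm{\zeta_s}^2}{4\gamma(s)}\,\dd s.
\]
\end{lemma}
\begin{proof}
Assume that the right-hand side is finite. Both equations can be solved pathwise, by Picard iteration or step by step. Hence $Z_t$ is a measurable function $\Phi$ of the initial value and of the noise path $M=\int_0^\cdot\sqrt{2\gamma}\,\dd W$, and $Z'_t=\Phi(Z'_0,M+\int_0^\cdot\zeta\,\dd s)$.

Let $\zeta^j$ equal $\zeta$ until $\int_0^\cdot|\zeta|^2/\gamma\,\dd s$ reaches $j$, and zero afterwards. By Novikov's criterion and Girsanov's theorem \citep[Section~3.5]{KS},
\[
\frac{\dd\mathbb Q_j}{\dd\mathbb P}=\exp\Big(-\int_0^t\frac{\zeta^j}{\sqrt{2\gamma}}\cdot\dd W-\int_0^t\frac{|\zeta^j|^2}{4\gamma}\,\dd s\Big)
\]
defines a probability measure that agrees with $\mathbb P$ at time zero and makes $W+\int_0^\cdot\zeta^j/\sqrt{2\gamma}\,\dd s$ a Brownian motion. So $Z^j_t=\Phi(Z'_0,M+\int_0^\cdot\zeta^j\,\dd s)$ has the law of $Z_t$ under $\mathbb Q_j$. By data processing, its law under $\mathbb P$ satisfies
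\[
\KL(Z^j_t|Z_t)\le\KL(\mathbb P|\mathbb Q_j)=\int_0^t\frac{\norm{\zeta^j_s}^2}{4\gamma(s)}\,\dd s.
\]
Finally $\mathbb P(Z^j_t\ne Z'_t)\to0$, and lower semicontinuity gives the claim.
\end{proof}

\section{The reference process}\label{app:ref}
Two published existence results make~\eqref{eq:ref} rigorous without any regularity of $b$.
\begin{enumerate}
\item \citet[Theorem~8.3.1]{AGS}. If $(\mu_t)$ is absolutely continuous in the Wasserstein-2 space, there is a Borel field $b$ such that $\partial_t\mu+\nabla\cdot(b\mu)=0$ weakly and $\norm{b(t,\cdot)}_{L^2(\mu_t)}\le|\mu'|(t)$ for a.e.\ $t$.
\item \citet[Theorem~2.5]{Trev}. Let a weakly continuous curve of probability measures $(\mu_t)_{t\in[0,T]}$ solve a Fokker--Planck equation weakly, with Borel drift and diffusion matrix that are integrable against $\mu_t\,\dd t$. Then the associated martingale problem has a solution with marginals $\mu_t$.
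\end{enumerate}

\begin{lemma}\label{lem:ref}
Under Assumptions~\ref{ass:pot}--\ref{ass:fric} there are a Borel field $b$ and a weak solution of~\eqref{eq:ref} such that $\hat Z_t\sim\pi(\tau(t))$ for all $t$ and $\norm{b_t}\le|\pi'|(\tau(t))\,|\dot\tau(t)|$ for a.e.\ $t$.
\end{lemma}
\begin{proof}
The curve $t\mapsto\pi_x(\tau(t))$ has metric derivative at most $|\pi'|(\tau(t))\,|\dot\tau(t)|$. Let $b$ be the field given by the first result, and let $\mathcal L_t$ be the generator of~\eqref{eq:anuld} at time $t$. The measure $\mu_t=\pi(\tau(t))$ satisfies $\mathcal L_t^*\mu_t=0$, and its velocity marginal is constant in time. Therefore
\[
\partial_t\mu_t=-\nabla_x\cdot(b\mu_t)+\mathcal L_t^*\mu_t,
\]
which is the Fokker--Planck equation of~\eqref{eq:ref}. Its coefficients are integrable, since $\gamma$ is bounded, $\Ac(\pi)<\infty$, and $\int|\nabla\Psi_\tau|^2\,\dd\pi_x(\tau)=\int\Delta\Psi_\tau\,\dd\pi_x(\tau)\le L_\infty d$. The second result gives a solution of the martingale problem, and hence a weak solution of~\eqref{eq:ref} \citep[Proposition~5.4.6]{KS}.
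\end{proof}

\end{document}
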